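# A Short Proof That Truncation Is Asymptotically Harmless in Linear Regression

Claude

*Autonomous unpublished manuscript*

Loh, Chen, and Zheng showed that confining a least squares prediction, or its argument, to the range of the training data changes the mean squared prediction error by an amount that tends to zero almost surely. The result assumes a correct linear model, i.i.d. predictors with a finite and nonsingular second moment matrix (intercept included), and independent errors with mean zero and a common finite variance. This note gives one short proof for all four of their truncation methods, under the same assumptions. Truncation moves a point to the nearest permitted point, and every average of training data is permitted. It is therefore enough to apply the strong law of large numbers to finitely many averages. No analysis of sample extremes is needed.

Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: *correlation and regression analysis*

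General Terms: Theory

Additional Key Words and Phrases: Extrapolation, least squares, model tree, Winsorization

## 1. INTRODUCTION

A linear function fitted to a training sample $(x_1,y_1),\ldots,(x_n,y_n)$ can return values far from any observed response. To protect the leaves of a linear model tree against this, Loh et al. [2007] either truncate the prediction to an interval containing the observed responses, or move the new predictor into the smallest box containing the observed predictors. Their main theoretical result, Theorems 3.5 and 3.6 of that article, states that when the linear model is correct, under two moment conditions, the effect on the prediction mean squared error (MSE) vanishes almost surely as $n\to\infty$.

The apparent difficulty lies in the truncation limits. They are sample extremes, those of the response are contaminated by noise, and the regression function may be unbounded. We avoid studying the limits at all. Suppose, for example, that a line predicts 12 and that some group of training responses has average 11.9. Then truncation changes the prediction by at most 0.1, wherever the limits happen to be. So it suffices to find averages that are close to the line in mean square, and a piecewise constant fit on a fixed, fine partition supplies them.

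The ingredients are classical. Approximation by cell averages, by way of a dense class in $L^2$, is standard in nonparametric regression [Stone 1977; Györfi et al. 2002, Chap. 4]. Replacing the value on a cell by its centroid is a basic step in quantization [Lloyd 1982]. The contribution here is to use these averages as comparison points for truncation.

Section 2 recalls the methods and Section 3 contains the complete proof. Section 4 compares it with earlier arguments, and Section 5 concludes.

## 2. THE METHODS

Let $x_*\in\mathbb R^p$ be a new predictor and $\hat y=\hat\beta_0+x_*^t\hat\beta_1$ its least squares prediction. Write $y_{(1)}$ and $y_{(n)}$ for the least and greatest training responses, $r_n=y_{(n)}-y_{(1)}$, and $|\cdot|$ for the Euclidean norm. Each method of Loh et al. [2007] selects a nearest point.

*Types 1, 2, and 3.* For $c\ge0$, the prediction $\tilde y_c$ is the point of $[y_{(1)}-cr_n,\;y_{(n)}+cr_n]$ nearest to $\hat y$. Type 2 allows any $c$, and Type 1 has $c=0$. Type 3 takes its range from the root of the tree, so it equals Type 1 in the single linear model that the theorem concerns.

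*Type 4 (Winsorization).* The prediction is $\dot y=\hat\beta_0+x_w^t\hat\beta_1$, where $x_w$ is the point of the box $\prod_{j=1}^p[\min_{i\le n}x_{ij},\;\max_{i\le n}x_{ij}]$ nearest to $x_*$.

If $(\bar x,\bar y)$ is the average of any nonempty group of training pairs, then $\bar x$ lies in the box and $\bar y$ lies in the interval. Hence

$$
|x_w-x_*|\le|\bar x-x_*|,\qquad |\tilde y_c-\hat y|\le|\bar y-\hat y|. \tag{1}
$$

Nothing else about the box or the interval will be used.

## 3. THEORETICAL PROPERTIES

Let $x_1,x_2,\ldots$ be i.i.d. with distribution $F_X$ on $\mathbb R^p$, and let

$$
y_i=f(x_i)+\varepsilon_i,\qquad f(x)=\beta_0+x^t\beta_1 .
$$

Given the predictors, the errors are independent with mean $0$ and variance $\sigma^2<\infty$. They need not be identically distributed. The test pair $(x_*,y_*)$ follows the same model and is independent of the training sequence.

Let $E_*$ denote expectation over the test pair only, and put $\|u\|=(E_*|u|^2)^{1/2}$. Any prediction $g$ computed from $x_*$ and the training sample satisfies

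$$
\mathrm{MSE}(g)=E_*(y_*-g)^2=\sigma^2+\|g-f(x_*)\|^2. \tag{2}
$$

Put $z_i=(1,x_i^t)^t$, $z_*=(1,x_*^t)^t$, and $\beta=(\beta_0,\beta_1^t)^t$. The hypotheses are those of Loh et al. [2007].

*Condition* 3.1. The matrix $E_*z_*z_*^t$ is invertible.

*Condition* 3.2. $\|x_*\|<\infty$.

We use the strong law of large numbers in two textbook forms [Chung 2001, Theorems 5.4.2 and 5.1.2]. Averages of i.i.d. integrable variables converge almost surely to their mean (Kolmogorov). Averages of uncorrelated variables with mean zero and bounded variances converge almost surely to zero (Rajchman).

LEMMA 3.3. *Assume Conditions* 3.1 *and* 3.2. *For each fixed real function $h$ with $\|h(x_*)\|<\infty$,*

$$
n^{-1}\sum_{i\le n}h(x_i)y_i\to E_*h(x_*)f(x_*)\quad\text{almost surely.} \tag{3}
$$

*Consequently, $\hat\beta\to\beta$ and $\|\hat y-f(x_*)\|\to0$ almost surely.*

PROOF. The variables $h(x_i)f(x_i)$ are i.i.d. and integrable. The variables $h(x_i)\varepsilon_i$ are uncorrelated, with mean zero and variance $\sigma^2\|h(x_*)\|^2$. Adding the two strong laws gives (3).

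Almost surely, $n^{-1}\sum z_iz_i^t$ converges to $E_*z_*z_*^t$ and so is eventually invertible. Applying (3) to each coordinate of $z_i$,

$$
\hat\beta=\Big(n^{-1}\sum z_iz_i^t\Big)^{-1}n^{-1}\sum z_iy_i\;\to\;(E_*z_*z_*^t)^{-1}E_*z_*z_*^t\beta=\beta .
$$

Finally, $\|\hat y-f(x_*)\|\le\|z_*\|\,|\hat\beta-\beta|$. □

THEOREM 3.4 (TRUNCATION TYPES 1–4). *In the model above, assume Conditions* 3.1 *and* 3.2. *With probability one, for every $c\ge0$,*

$$
\mathrm{MSE}(\hat y)-\mathrm{MSE}(\dot y)\to0\qquad\text{and}\qquad \mathrm{MSE}(\hat y)-\mathrm{MSE}(\tilde y_c)\to0
$$

*as $n\to\infty$. Indeed, all three mean squared errors tend to $\sigma^2$.*

PROOF. Fix $\delta>0$. Simple functions are dense in $L^2(F_X)$, so there are a nonrandom finite partition of $\mathbb R^p$ and a function $m=m(x_*)$, constant on its cells, with $\|m-x_*\|\le\delta$. Ignore cells of probability zero. Since a mean minimizes squared error, we may take $m=E_*(x_*\mid x_*\in A)$ on each cell $A$. Since $f$ is affine, $f(m)$ is then the mean of $f(x_*)$ on that cell.

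Let $(\bar x,\bar y)$ be the average of the training pairs whose $x_i$ lies in the same cell as $x_*$. Apply the strong law to the count and the sum of the $x_i$ in each cell, and apply (3) with $h$ the indicator of the cell. Almost surely, every cell is eventually occupied and $(\bar x,\bar y)\to(m,f(m))$ on each cell. There are finitely many cells, so this convergence also holds in $\|\cdot\|$. By (1) and Lemma 3.3, almost surely,

$$
\begin{aligned}
\|\dot y-\hat y\|&\le|\hat\beta_1|\,\|\bar x-x_*\|\;\to\;|\beta_1|\,\|m-x_*\|\le|\beta_1|\,\delta,\\
\sup_{c\ge0}\|\tilde y_c-\hat y\|&\le\|\bar y-\hat y\|\;\to\;\|f(m)-f(x_*)\|\le|\beta_1|\,\delta .
\end{aligned}
$$

Taking $\delta=1,\frac12,\frac13,\ldots$ shows that both left sides tend to zero almost surely. Thus $\dot y$ and $\tilde y_c$, like $\hat y$, converge to $f(x_*)$ in $\|\cdot\|$, and (2) gives the result. □

*Remarks.* The proof is unchanged if the box and the interval are replaced by any closed convex sets containing the training predictors and responses, respectively. Examples are the convex hull of the $x_i$ and the response range of a larger sample. It also covers i.i.d. pairs with heteroscedastic errors, where only $E(\varepsilon_i\mid x_i)=0$ and $E\varepsilon_i^2=\sigma^2$ are assumed. In that case (2) still holds, and (3) is Kolmogorov's law applied to $h(x_i)y_i$.

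## 4. COMPARISON WITH OTHER PROOFS

The only earlier proof of the theorem that we know is that of Loh et al. [2007]. It shares with ours the identity (2) and the standard argument for $\hat\beta\to\beta$, which is their Lemma 3.3. It continues with a lemma on the convergence of the extremes of the predictors, followed by separate arguments for Winsorization and truncation. Each argument expands a difference of squared errors on the event that the prediction is modified, bounds the resulting terms by integrable envelopes, and applies dominated convergence. The second also splits into upper and lower tails. In Section 3, one approximation by a simple function and the final two-line display replace all these steps.

The earlier proof of truncation also needs a further argument. It asserts without proof that the indicator of $\{\hat y>y_{(n)}+cr_n\}$ tends to zero almost surely. Under the stated hypotheses this can fail, although the theorem remains true.

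To see this, take $c=0$, $f(x)=x$, and $F_X$ uniform on $\{-1,0,1\}$. Independently of the predictors and of one another, let the errors $\varepsilon_i$ equal $\pm2^i$ with probability $4^{-i}/2$ each, and $0$ otherwise. They have mean $0$ and variance $1$, and $E_*z_*z_*^t=\mathrm{diag}(1,2/3)$. The event

$$
\{x_1=-1,\ \varepsilon_1=-2,\ \varepsilon_i=0\text{ for all }i\ge2\}
$$

has positive probability. Almost surely on this event, $y_{(n)}=1$ eventually, and

$$
n(\hat\beta-\beta)=\Big(n^{-1}\sum z_iz_i^t\Big)^{-1}z_1\varepsilon_1\to(-2,3)^t .
$$

At $x_*=1$, which has probability $1/3$, it follows that $n(\hat y-1)\to1$. So $\hat y>y_{(n)}$ for all large $n$. Our proof is unaffected, because it bounds how far a prediction moves and never asks whether it moves.

Another familiar approach uses the fact that a truncation map $T$ is nonexpansive, which gives

$$
\|T\hat f-f\|\le\|\hat f-f\|+\|Tf-f\| ;
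$$

see, for example, Ballarin et al. [2026, Corollary E.3]. This avoids expanding squares, but it leaves the last term to be controlled. Here one would still have to show that the noisy extremes asymptotically enclose the essential range of $f$, pass to the limit under the expectation, and treat the box for Type 4. The comparison (1) makes these steps unnecessary and does not use nonexpansiveness.

Raymaekers et al. [2023] use versions of both safeguards in their PILOT trees, and prove consistency of that algorithm for additive models on the unit cube. Their theorem concerns a different estimator and does not cover unbounded predictors.

## 5. CONCLUSION

Theorems 3.5 and 3.6 of Loh et al. [2007] follow together, with their original hypotheses and almost sure conclusions, from the strong law, the density of simple functions, and the definition of a nearest point. The proof also explains why the four methods behave alike: each permits every average of the training data, and such averages already approximate the regression function. Like the original result, it concerns one correctly specified linear model of fixed dimension. It gives no rate of convergence and does not treat trees whose splits are chosen from the data.
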